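# Statistical and Computational Limits of Learning a Shared Causal Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$ linear Gaussian structural equation models that share a causal order, with $n$ samples from each. An unknown set of $K'$ tasks has equal noise variances, and the others need only satisfy a minimum-trace condition. Chen et al. (2021) introduced this model and showed that a joint search over all orders can improve on separate estimation. We determine how large the improvement can be, and how much of it is available in polynomial time.

Suppose $K'\le 0.99K$. The optimal effective sample size is $n\max\{1,K'/\sqrt K\}$, and it is attained without a group penalty. For polynomial-time algorithms the effective sample size is $n$, unless $\mathsf{NP}=\mathsf{RP}$, so the whole multi-task gain is lost. More generally, it is $n\max\{1,K'/(K-K')\}$ whenever $K-K'\ge\sqrt K$, and we give an algorithm that attains it. The bounds match up to a polynomial in the number of non-isolated variables and an arbitrarily small power of the dimension. The computational bound needs no average-case hardness assumption.

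## 1 Introduction

Causal graphs from related populations often differ in their edges while agreeing on which variables come first. One would like to pool many small datasets to learn this common order when no single dataset determines it.

Chen, Sun, Ellington, Xing and Song [1] gave a theory of such pooling. In their model, $K'$ of the $K$ tasks are identifiable because their noise variances are equal, and the rest may be non-identifiable. Their $l_1/l_2$-penalized estimator treats all tasks alike and has effective sample size $nK'^2/K$. It is defined by a search over $p!$ orders, which they approximate by a continuous method without an optimality guarantee. They close by asking whether a similar gain is possible without the group penalty.

Their work leaves open how much sharing an order can help, and whether any efficient algorithm can deliver that help. Let $\omega$ be the separation between correct and incorrect orders. Call $N$ the effective sample size if the threshold for recovery is $N\omega\approx1$. We show the following.

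- **Without computational constraints,** $N=n\max\{1,K'/\sqrt K\}$ is attainable with no group penalty and no similarity between supports. This weakens the sample condition of [1] by a factor of about $n$. It is optimal when $K'\le0.99K$.
- **In polynomial time,** no algorithm can beat $N=n\max\{1,K'/(K-K')\}$ unless $\mathsf{NP}=\mathsf{RP}$. This holds even for orienting one given edge with probability $0.51$.
- **The computational bound is attained** by a greedy algorithm whenever $K-K'\ge\sqrt K$.

Thus, if 1% of the tasks may violate equal variance, an unrestricted estimator gains a factor $\sqrt K$ and an efficient one gains essentially nothing.

The obstacle to proving hardness is that the exact covariance of an equal-variance task reveals its order in polynomial time. A reduction that could construct such a task would already know the answer. Our reduction never constructs one. It samples only from tasks that it can compute. We then show that the resulting data are statistically indistinguishable from those of a valid model in which many equal-variance tasks encode the unknown solution.

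Section 2 reviews linear models. Section 3 states the statistical and computational limits, and Section 4 gives the efficient algorithm. Section 5 discusses related work. All proofs are in the appendices.

## 2 Background

A linear Gaussian structural equation model on $p\ge2$ variables is
$$X=G^\top X+W,\qquad W\sim\mathcal N(0,\Omega),$$
where $\Omega$ is positive diagonal and the support of $G$ is a directed acyclic graph (DAG). Write $\Sigma$ for the covariance of $X$.

**Causal order.** A permutation $\pi$ is consistent with $G$ if $G_{ij}\ne0$ implies $\pi(i)<\pi(j)$. Define
$$S_j(\pi)=\{i:\pi(i)<\pi(j)\},\qquad \sigma^2(j\mid S)=\operatorname{Var}(X_j\mid X_S),\qquad \sigma_j^2(\pi)=\sigma^2(j\mid S_j(\pi)).$$
For a consistent order, these residual variances are the noise variances.

**Identifiability.** Every order gives a model with covariance $\Sigma$ and noise variances $\sigma_j^2(\pi)$. Their product is always $\det\Sigma$. Their sum
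$$T(\pi)=\sum_j\sigma_j^2(\pi)$$
is the *trace* of the order, which is the population least-squares score. If the noise variances are equal, the true order minimizes $T$ by the AM–GM inequality, and the DAG is identifiable [2].

## 3 Joint estimation of multiple DAGs

We observe $n$ independent samples from each of $K$ independent tasks. A subscript $k$ indicates the task.

### 3.1 Assumption

The following conditions are those of [1].

**Condition 3.1 (Consistent causal orders).** The set $\Pi_0$ of orders consistent with all $K$ DAGs is nonempty. Fix $\pi_0\in\Pi_0$.

**Condition 3.2 (Minimum trace).** $T_k(\pi_0)=\min_\pi T_k(\pi)$ for every $k$.

**Condition 3.3 (Equal variance).** There is a set $E$ of $K'\ge1$ tasks such that, for $k\in E$, all noise variances of task $k$ equal some $\gamma_k$.

**Condition 3.4 (Bounded spectrum).** The eigenvalues of every $\Sigma_k$ lie in $[1/\kappa,\kappa]$, for a known constant $\kappa>1$.

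**Condition 3.5 (Omega-min).** For every $\pi\notin\Pi_0$,
$$\frac1{K'}\sum_{k\in E}\sum_j\big(\sigma_{k,j}^2(\pi)-\gamma_k\big)^2\ge\omega .$$

Call this class of models $\mathcal M(p,K,K',\omega)$. In the notation of [1], $\omega=p/\eta_w$. Like the estimator of [1], the estimators we consider are not told the set $E$.

Let $q$ be the number of variables that have an edge in at least one task. No sparsity is required, so $q=p$ is allowed. Put
$$L=q\log(pK),\qquad N_{\rm stat}=n\max\Big\{1,\frac{K'}{\sqrt K}\Big\},\qquad N_{\rm poly}=n\max\Big\{1,\frac{K'}{K-K'+\sqrt K}\Big\}.$$
Constants $C,c>0$ depend only on $\kappa$.

### 3.2 Screened joint estimator

First remove the isolated variables with the correlation test of Lemma B.1. They can be placed anywhere in the final order. We work with the remaining $q$ variables.

Split each sample into two halves of size $n_0=\lfloor n/2\rfloor$. Let $\hat\sigma_k^2(j\mid S)$ be the residual sum of squares of $X_j$ on $X_S$ in the first half, divided by $n_0-|S|$. Define $\tilde\sigma_k^2(j\mid S)$ in the same way from the second half. The geometric mean $\hat\gamma_k$ of the $q$ values $\hat\sigma^2_{k,j}(\pi)$ does not depend on $\pi$. Set
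$$\hat h_k(j\mid S)=\log\frac{\hat\sigma_k^2(j\mid S)}{\hat\gamma_k},\qquad \hat h_k(\pi)=\big(\hat h_k(j\mid S_j(\pi))\big)_j,\qquad \varepsilon=C_0\sqrt{L/n},$$
where $C_0$ is a sufficiently large constant. The estimator is
$$\mathcal K=\{k:\min_\pi\|\hat h_k(\pi)\|_2\le\varepsilon\},\qquad \mathcal P=\{\pi:\|\hat h_k(\pi)\|_2\le3\kappa^2\varepsilon\text{ for all }k\in\mathcal K\},$$
$$\hat\pi\in\operatorname*{arg\,min}_{\pi\in\mathcal P}\ \sum_{k\in\mathcal K}\sum_j\tilde\sigma^2_{k,j}(\pi).\tag{1}$$
The screening step removes tasks that are visibly far from equal variance, since they would dominate the noise in the score. If $\mathcal P$ is empty, the output is arbitrary.

### 3.3 Causal order recovery: the statistical limit

**Theorem 3.1 (Causal order recovery).**

(a) If $n\ge CL$ and $N_{\rm stat}\,\omega\ge CL^{3/2}$, then for every model in $\mathcal M(p,K,K',\omega)$ the estimator (1) satisfies $\hat\pi\in\Pi_0$ with probability at least $1-1/p$.

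(b) If
$$n\max\Big\{1,\frac{K'}{\sqrt{K-K'+1}}\Big\}\,\omega\le c,$$
then no estimator returns an order in $\Pi_0$ with probability at least $2/3$ throughout the class, even when $q=2$.

**Effective sample size.** When $K'\le0.99K$, the two parts match up to the factor $L^{3/2}$. Pooling then helps precisely when $K'$ exceeds about $\sqrt K$.

**Comparison with the penalized estimator.** Let $s$ be the union support size of [1]. Their theorem requires $K\lesssim p\log p$ and
$$nK'^2/K\gtrsim ps^2\log p/\omega^2 .$$
Once $n\ge CL$, part (a) allows any $K$ and holds as soon as
$$n\cdot nK'^2/K\gtrsim q^3\log^3(pK)/\omega^2 .$$
Since $q\le\min\{p,2s\}$, this saves a factor $n$ up to logarithms. It also answers the closing question of [1] affirmatively for $n\ge CL$.

### 3.4 Main result: the computational limit

Algorithms receive the samples rounded to polynomially many bits.

**Theorem 3.2 (Hardness of joint estimation).** Fix $\delta\in(0,1)$ and $a\ge1$. Let $n,K,K'\le p^a$ be positive integer functions of $p$, computable in time polynomial in $p$, with $K-K'\ge p^\delta$. Suppose
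$$n\max\Big\{1,\frac{K'}{K-K'}\Big\}\,\omega\le p^{-\delta}.\tag{2}$$
Suppose a randomized polynomial-time algorithm has the following property for all large $p$ and all models in $\mathcal M(p,K,K',\omega)$ with $q\le p^\delta$. Given the data and two variables that are adjacent in some task, it returns the direction of their edge with probability at least $0.51$. Then $\mathsf{NP}=\mathsf{RP}$.

The same conclusion follows for any polynomial-time algorithm that finds an order in $\Pi_0$ with probability $0.51$.

**Size of the gap.** Take $K'=\lfloor K/2\rfloor$, $q\le p^{0.01}$, $n\approx p^{1/2}$ and $\omega=p^{-0.9}$. Estimator (1) succeeds with $K=p$ tasks. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm succeeds with $K=p$, or with $K=p^{100}$. Efficient recovery requires about $p^{0.9}$ samples in each task, and Theorem 4.1 shows that $p^{0.94}$ suffice.

**The hard models.** They have several favourable properties.

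- All their nonempty DAGs have the same support.
- Every task has a unique minimum-trace DAG.
- All noise variances are $1+o(n^{-1/2})$.
- Hardness persists if all off-diagonal covariances are given to the algorithm.

When $K'\le p^{-\delta}(K-K')$, the $K'$ equal-variance tasks are identical. For larger $K'$, some of them may be empty graphs, which Condition 3.5 permits because it is an average.

**Relation to the guarantee of [1].** The two conditions of [1] displayed above force $n\gtrsim s^2/\omega^2$. That range excludes (2), so the results do not conflict. Theorem 3.2 concerns the range $n\omega\ll1$, where pooling is indispensable.

## 4 Algorithm

We replace both searches in (1) by the top-down rule of Chen, Drton and Wang [3]. Isolated variables are removed first, as before. Put $t=5\kappa^2q\varepsilon$.

**Algorithm 1 (Screened top-down ordering).**

1. For each task $k$, build an order $\pi_k$ by repeatedly appending to the current prefix $S$ a variable that minimizes $\hat\sigma_k^2(j\mid S)$. Put $k$ in $\mathcal K$ if every entry of $\hat h_k(\pi_k)$ is at most $\varepsilon$.
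2. Start again from $S=\emptyset$. Among the variables $j\notin S$ with $|\hat h_k(j\mid S)|\le t$ for all $k\in\mathcal K$, append one that minimizes $\sum_{k\in\mathcal K}\tilde\sigma_k^2(j\mid S)$. Repeat until the order is complete. If no variable qualifies, finish arbitrarily.

**Theorem 4.1 (Efficient recovery).** Algorithm 1 runs in polynomial time. If $n\ge CL$ and $N_{\rm poly}\,\omega\ge Cq^2L$, then for every model in $\mathcal M(p,K,K',\omega)$ it returns an order in $\Pi_0$ with probability at least $1-1/p$.

**Optimality.** If $K-K'\ge\sqrt K$, then $N_{\rm poly}$ is within a factor of two of the coefficient of $\omega$ in (2). In the setting of Theorem 3.2, the two bounds therefore match up to $p^{O(\delta)}$, for every $\delta>0$. Neither (1) nor Algorithm 1 needs to know $K'$ or $\omega$.

## 5 Related work

**Single DAG estimation.** Equal-variance identifiability is due to [2]. Greedy ordering methods appear in [3, 4], and optimal single-task rates in [5]. The omega-min and minimum-trace conditions come from [6] and [7]. Chang and Kim [8] study minimum-trace search under weakly increasing variances. Classical hardness results for Bayesian networks [9] do not locate a sample size at which a problem becomes tractable.

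**Multi-task learning.** The closest work is [1]. Other joint estimators with a common order include [10, 11]. Chang and Taskin [12] show that differences between faithful DAGs can narrow down their common order. To our knowledge, no statistical or computational lower bound has been published for the model of [1].

**Computational–statistical gaps.** Such gaps are usually derived from average-case assumptions such as planted clique [13]. An exception is the worst-case bound for sparse regression in [14].

**Techniques.** Our ordering gadget follows the idea of the balanced-ordering reduction of Biedl et al. [15], and uniqueness comes from an isolation argument [16]. Moment matching is a standard tool for minimax and statistical-query lower bounds [17, 18]. Here it lets a worst-case reduction simulate data whose valid description depends on the witness being sought.

## 6 Conclusion and discussion

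When a fixed fraction of the tasks may violate equal variance, a shared causal order can bring a large statistical gain. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time method can guarantee that gain. This includes continuous relaxations run for polynomial time.

Three questions remain open. We have not determined the optimal powers of $q$. The statistical bounds need not match when $K-K'=o(K)$, nor the computational bounds when $K-K'=o(\sqrt K)$. Finally, we do not know whether hardness persists when a constant fraction of the tasks are identical equal-variance models.

## A List of definitions and notations

Write $B=K-K'$. Unmarked norms are Euclidean or operator norms. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $\kappa$.

Isolated variables are independent of all others in every task, so deleting them preserves Conditions 3.1–3.5. In the proofs of the upper bounds, orders and traces refer to the remaining $q$ variables. We assume $q\ge2$, since otherwise every order is correct.

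For every task, let $\gamma_k$ be the geometric mean of the $q$ residual variances. It does not depend on the order, and it agrees with Condition 3.3 for $k\in E$. Put
$$h_k(j\mid S)=\log\big(\sigma_k^2(j\mid S)/\gamma_k\big),\qquad h_k(\pi)=\big(h_k(j\mid S_j(\pi))\big)_j .$$
The entries of $h_k(\pi)$ sum to zero and are at most $2\log\kappa$ in absolute value. In that range,
$$\kappa^{-2}x^2/2\le e^x-1-x\le\kappa^2x^2/2 .$$
Since $T_k(\pi)-q\gamma_k=\gamma_k\sum_j(e^{h_{k,j}}-1-h_{k,j})$, we obtain
$$T_k(\pi)-q\gamma_k\asymp\|h_k(\pi)\|^2\asymp\sum_j\big(\sigma^2_{k,j}(\pi)-\gamma_k\big)^2.\tag{3}$$
Condition 3.2 then gives
$$\|h_k(\pi_0)\|\le\kappa^2\|h_k(\pi)\|\quad\text{for all }k\text{ and }\pi.\tag{4}$$
Finally, if the entries of a vector $h$ sum to zero, and those other than $h_j$ are all nonnegative or all nonpositive, then
$$\|h\|^2\le2h_j^2.\tag{5}$$

## B Details of Theorem 3.1: causal order recovery

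**Proof outline.** After screening, each retained task is within $O(\varepsilon)$ of equal variance. An exact decomposition of the score shows that its order-dependent noise is then $O(\varepsilon^2)$ per task. The lower bound hides about $\sqrt B$ informative tasks among $B$ uninformative ones.

### B.1 Key lemmas

**Lemma B.1 (Isolated variables).** If $n\ge CL$ and $N_{\rm stat}\,\omega\ge CL$, a polynomial-time test finds exactly the non-isolated variables with probability at least $1-1/(3p)$.

*Proof.* Let $j$ be non-isolated, and put
$$u_k=\log\frac{\operatorname{Var}_k(X_j)}{\operatorname{Var}_k(X_j\mid X_{-j})}.$$
Condition 3.4 gives $u_k\lesssim\min\{1,\sum_{i\ne j}(\Sigma_k)_{ij}^2\}$.

If $j$ has a parent in some task, move it to the front of $\pi_0$. Otherwise it has a child, and we move it to the end. The resulting order $\pi$ is not in $\Pi_0$. For $k\in E$, the other residual variances all move in the same direction, and $|h_{k,j}(\pi)|\le u_k$. By (3), (5) and Condition 3.5,
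$$K'\omega\lesssim\sum_{k\in E}u_k^2\lesssim\sum_{k\in E}\sum_{i\ne j}(\Sigma_k)_{ij}^2 .$$
Only non-isolated $i$ contribute. So for some $i$, the coefficients $\beta_k=(\Sigma_k)_{ij}/(\Sigma_k)_{ii}$ satisfy
$$\sum_{k\in E}\beta_k^2\gtrsim K'\omega/q.\tag{6}$$

For each ordered pair $(i,j)$, compute $\langle X_i,X_j\rangle/\|X_i\|$ on the two halves of task $k$, and call the values $Z_k,Z_k'$. Given the columns $X_i$, these are independent normals with means $\beta_k\|X_i\|$ and variances at most $\kappa$.

Put $\ell=\log(pK)$ and $D=n\sum_k\beta_k^2$. A product of two independent standard normals is a difference of scaled chi-squared variables. Lemma E.1, Gaussian tail bounds and a union bound therefore give the following for all pairs, with the stated probability. All columns satisfy $\|X_i\|^2\asymp n$, and
$$\sum_kZ_kZ_k'\ge cD-C\sqrt{D\ell}-C\sqrt K\ell,\qquad |Z_k|\ge c\sqrt n\,|\beta_k|-C\sqrt\ell .$$
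Moreover, if all $\beta_k$ vanish, then $\sum_kZ_kZ_k'\le C\sqrt K\ell$ and $\max_k|Z_k|\le C\sqrt\ell$.

Declare $j$ non-isolated if one of these last two bounds fails for some $i$. No isolated variable is declared. For a non-isolated variable, (6) and the hypothesis show that either $D$ is a large multiple of $\sqrt K\ell$, or some $n\beta_k^2$ is a large multiple of $\ell$. In both cases it is declared. ∎

On this event our procedures coincide with those run on the true set of non-isolated variables. It suffices to analyze the latter.

**Lemma B.2 (Uniform accuracy).** For either half of the data, let $\xi_k(\pi)$ be the vector of ratios of estimated to true residual variances. If $n\ge CL$, then with probability at least $1-1/(3p)$, for both halves and all $k,\pi$,
$$\|\xi_k(\pi)-\mathbf 1\|\le\varepsilon/2\le1/4.$$
On this event, $\|\hat h_k(\pi)-h_k(\pi)\|\le\varepsilon$ and $|\hat h_k(j\mid S)-h_k(j\mid S)|\le\varepsilon$ for all arguments.

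*Proof.* By Lemma E.2, the entries of $\xi_k(\pi)$ are independent normalized chi-squared variables with at least $n/4$ degrees of freedom. Apply (14), with $x$ a large multiple of $L$, to each vector in a $1/2$-net of the unit sphere of size at most $5^q$. Then take a union bound over the $2Kq!$ choices of half, task and order.

The vector $\hat h_k(\pi)-h_k(\pi)$ is the centered version of $\log\xi_k(\pi)$, whose norm is at most $\varepsilon$. Every pair $(j,S)$ occurs in some order. ∎

### B.2 Proof of Theorem 3.1(a)

On the event of Lemma B.2, we have $E\subseteq\mathcal K$. For $k\in\mathcal K$, (4) gives $\|h_k(\pi_0)\|\le2\kappa^2\varepsilon$, so $\pi_0\in\mathcal P$. Also,
$$\|h_k(\pi)\|\le4\kappa^2\varepsilon\qquad(k\in\mathcal K,\ \pi\in\mathcal P).\tag{7}$$

Condition on first halves for which these statements hold, and let $\xi=\xi_k(\pi)$ refer to the second half. Put
$$\Psi(\xi)=\sum_j\xi_j-q\Big(\prod_j\xi_j\Big)^{1/q},\qquad \tilde\gamma_k=\gamma_k\Big(\prod_j\xi_j\Big)^{1/q}.$$
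By Lemma E.2, $\tilde\gamma_k$ does not depend on $\pi$. Direct expansion gives
$$\sum_j\tilde\sigma^2_{k,j}(\pi)-q\tilde\gamma_k=T_k(\pi)-q\gamma_k+\underbrace{\sum_j\big(\sigma^2_{k,j}(\pi)-\gamma_k\big)(\xi_j-1)}_{(I)}+\underbrace{\gamma_k\Psi(\xi)}_{(II)}.$$

*Term (I).* By (3) and (7), the coefficients over all $k\in\mathcal K$ and all $j$ have Euclidean norm $O(\sqrt K\varepsilon)$. By (14), the sum of these terms over $k\in\mathcal K$ is $O(\sqrt K\varepsilon^2)$.

*Term (II).* On the event of Lemma B.2,
$$0\le\Psi(\xi)\le\sum_j(\xi_j-1-\log\xi_j)\le\varepsilon^2 .$$
We may therefore replace $\Psi$ by $\min\{\Psi,\varepsilon^2\}$. These truncated variables are independent across tasks, and their law does not depend on $\pi$. By Hoeffding's inequality, the sum over $k\in\mathcal K$ is within $O(\varepsilon^2\sqrt{KL})$ of a number that does not depend on $\pi$.

A union bound makes both estimates hold for all $\pi\in\mathcal P$, with additional failure probability at most $1/(3p)$. Comparing $\hat\pi$ with $\pi_0$ gives
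$$\sum_{k\in\mathcal K}\big(T_k(\hat\pi)-T_k(\pi_0)\big)\lesssim\varepsilon^2\sqrt{KL}.$$
Every summand is nonnegative by Condition 3.2. Keep those with $k\in E$, for which $T_k(\pi_0)=q\gamma_k$. Together with (3) and (7), this yields
$$\frac1{K'}\sum_{k\in E}\sum_j\big(\sigma^2_{k,j}(\hat\pi)-\gamma_k\big)^2\lesssim\frac Ln\min\Big\{1,\frac{\sqrt{KL}}{K'}\Big\}\le\frac{L^{3/2}}{N_{\rm stat}}.$$
For $C$ large, the left side is less than $\omega$. Hence $\hat\pi\in\Pi_0$. ∎

### B.3 Proof of Theorem 3.1(b)

Let all variables except the first two be independent standard normals. Put $g^4=c_0/n$ for a small constant $c_0$, and
$$\Sigma_+=\begin{pmatrix}1&g\\g&1+g^2\end{pmatrix},\qquad\Sigma_-=\begin{pmatrix}1+g^2&g\\g&1\end{pmatrix},\qquad\Sigma_\circ=\begin{pmatrix}1&g\\g&1\end{pmatrix}.$$
The first two are equal-variance models with opposite orders. In each, the wrong order gives a sum of squared deviations of at least $g^4$. By symmetry, both orders have minimum trace for $\Sigma_\circ$.

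Set
$$M=\min\{K',\lfloor\sqrt{B+1}\rfloor\},\qquad \alpha=\min\{1,20M/(B+M)\}.$$
Under hypothesis $\pm$, each of $B+M$ tasks independently has covariance $\Sigma_\pm$ with probability $\alpha$, and $\Sigma_\circ$ otherwise. The other $K'-M$ tasks have identity covariance.

By Chebyshev's inequality, at least $M$ tasks receive $\Sigma_\pm$ with probability at least $0.94$. Take $E$ to consist of $M$ of these and the identity tasks. The model then lies in the class for every $\omega\le c_0M/(nK')$. The hypothesis of (b) implies this inequality when $c\le c_0/2$.

Compare either mixture with the law in which all $B+M$ tasks have covariance $\Sigma_\circ$. With $\lambda=g^2/(1-g^2)$, the chi-squared divergence for one task is
$$\alpha^2\big((1-\lambda^2)^{-n/2}-1\big)\lesssim\alpha^2c_0 .$$
Since $(B+M)\alpha^2\le400$, the two mixtures are within total variation $0.1$ for $c_0$ small. An estimator that succeeds with probability $2/3$ on the class would distinguish them with probability at least $0.62$ under each. This is impossible, because $2\times0.62>1.1$. ∎

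## C Details of Theorem 3.2: hardness

**Proof outline.** We reduce from two-colouring a 3-uniform hypergraph so that no triple is monochromatic, which is NP-complete [20].

1. Lemma C.1 turns a colourable instance into an ordering problem with a unique, well-separated optimum $\pi^*$.
2. Lemma C.2 gives a computable box of covariances, each with minimum-trace order $\pi^*$. It also gives a nearby equal-variance covariance that depends on $\pi^*$.
3. Lemma C.3 shows that sampling from the box is indistinguishable from sampling from a mixture that contains this equal-variance covariance.

Throughout, $q$ is larger than a suitable constant. Smaller instances are solved by enumeration.

### C.1 An ordering problem with a unique optimum

For symmetric weights $w$ on $q$ vertices, define $z_j(\pi)=\sum_{i\in S_j(\pi)}w_{ij}$.

**Lemma C.1.** From a hypergraph one can construct, in randomized polynomial time, weights $w$ and a vector $v^\circ\in[0,q]^q$ with the following properties.

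(a) Every $w_{ij}$ with $i\neq j$ is at least $q^{-4}$, and every weighted degree is at most $2q$.

(b) $\|z(\pi)-z(\pi')\|_\infty\ge q^{-4}$ whenever $\pi\ne\pi'$.

(c) If the hypergraph is colourable, a colouring can be read off from any minimizer of $\|v^\circ-z(\pi)\|^2$.

(d) With probability at least $1-5/q$, there is a unique minimizer $\pi^*$, and every other order costs at least $q^{-20}$ more.

*Proof.* Create two vertices $x,x'$ for each element $x$, and one vertex $e$ for each triple. Let $q$ be the total number of vertices. Let $d_x$ be the number of triples containing $x$, which we may assume is positive. Set
$$w^0_{xe}=1\ \ (x\in e),\qquad w^0_{xx'}=d_x,\qquad v^0_x=d_x,\qquad v^0_{x'}=d_x/2,\qquad v^0_e=3/2,$$
with all other weights zero. Consider the terms of $\|v^0-z^0(\pi)\|^2$.

- The term of $x'$ is always $d_x^2/4$.
- The term of $x$ is zero if $x'$ precedes $x$ and all triples containing $x$ follow it, or if the reverse holds. Otherwise it is at least $1$.
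- The term of $e$ is $1/4$ if one or two of its elements precede it. Otherwise it is $9/4$.

If all terms are minimal, colouring $x$ by whether $x'$ precedes it leaves no triple monochromatic. Conversely, take a valid colouring. List the pairs $(x',x)$ of the first colour, then the triples, then the pairs $(x,x')$ of the second colour. This makes all terms minimal. Any order with a non-minimal term costs at least $1$ more.

Put $\eta=q^{-4}$, $w_{ij}=w^0_{ij}+\eta$ for $i\ne j$, and $v^\circ=v^0+r$ with $r$ uniform on $[0,\eta]^q$. Then (a) holds. Each cost changes by at most $3q^3\eta<1/2$, which proves (c).

For (b), let $j$ be the vertex that $\pi$ places at the first position where the two orders differ. Then $S_j(\pi)\subsetneq S_j(\pi')$, so $z_j(\pi')\ge z_j(\pi)+\eta$.

For (d), fix $j$ and all coordinates of $r$ except $r_j$. The possible values $y$ of $z_j$ lie in $\eta\mathbb Z\cap[0,2q]$, so there are at most $3q^5$ of them. For each one,
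$$\min_{\pi:\,z_j(\pi)=y}\big(\|z(\pi)\|^2-2\langle v^\circ,z(\pi)\rangle\big)$$
is an affine function of $r_j$ with slope $-2y$. Two such functions are within $q^{-20}$ of each other with probability at most $q^{-20}/\eta^2$.

If the two best orders have costs within $q^{-20}$, then by (b) this happens for some $j$ and some pair of values. A union bound gives probability at most $q\cdot\tfrac12(3q^5)^2\cdot q^{-12}\le5/q$. ∎

From now on, assume that the event in (d) occurs.

### C.2 Embedding in Gaussian models

Let $A_{ij}=\sqrt{w_{ij}}$ for $i\neq j$, with zero diagonal. For $0<g\le q^{-25}$, define
$$\Sigma(v)=I+gA+g^2\operatorname{diag}(v),\qquad Q=v^\circ+[-q^{-23},q^{-23}]^q .$$

**Lemma C.2.**

(a) For every $v\in Q$, $\pi^*$ is the unique minimum-trace order of $\Sigma(v)$.

(b) There is $v^*\in[0,3q]^q$ such that all residual variances of $\Sigma(v^*)$ under $\pi^*$ equal $1$, and
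$$\sum_j\big(\sigma_j^2(\pi)-1\big)^2\ge g^4q^{-8}/4\qquad(\pi\ne\pi^*).$$

(c) For $v\in Q\cup\{v^*\}$, we have $\|\Sigma(v)-I\|\le3gq$, and the DAG of $\Sigma(v)$ under $\pi^*$ is complete.

*Proof.* Lemma C.1(a) gives $\|A\|\le\|A\|_F\le2q$. Hence, whenever $\|v\|_\infty\le3q$,
$$\|\Sigma(v)-I\|\le3gq,\qquad\|\Sigma(v)_{SS}^{-1}-I\|\le4gq\quad\text{for all }S.$$
For $S=S_j(\pi)$ we have $\|A_{Sj}\|^2=z_j(\pi)\le2q$. The Schur complement formula gives $\sigma_j^2(\pi)=1+g^2x_j$, where
$$x_j=v_j-A_{jS}\Sigma(v)_{SS}^{-1}A_{Sj},\qquad |x_j-(v_j-z_j(\pi))|\le8gq^2.\tag{8}$$
Consequently,
$$T(\pi)-q-\log\det\Sigma(v)=\sum_j\big(g^2x_j-\log(1+g^2x_j)\big)=\frac{g^4}2\Big(\|v-z(\pi)\|^2+O(gq^4)\Big).\tag{9}$$
Moving from $v^\circ$ to $v\in Q$ changes the difference between two costs by at most $4q^{-21}$. The error term in (9) is $O(q^{-21})$. Both are negligible against the margin $q^{-20}$, which proves (a).

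For (b), proceed along $\pi^*$ and set $v_j^*=A_{jS}\Sigma(v^*)_{SS}^{-1}A_{Sj}$ with $S=S_j(\pi^*)$. The right side involves only coordinates already defined. By induction, $v_j^*\in[0,3q]$ and $|v_j^*-z_j(\pi^*)|\le8gq^2$. All residual variances under $\pi^*$ equal $1$. For $\pi\ne\pi^*$, Lemma C.1(b) and (8) give a coordinate with
$$|x_j|\ge q^{-4}-16gq^2\ge q^{-4}/2 .$$

For (c), the regression coefficients of variable $j$ are $g\Sigma(v)_{SS}^{-1}A_{Sj}$. Each is at least $g(q^{-2}-4gq\sqrt{2q})>0$. ∎

### C.3 Hiding the equal-variance tasks

Let $\nu$ be uniform on $Q$. For a distribution $\mu$ of $v$, let $P_\mu$ be the law obtained by drawing $v\sim\mu$ once and then $n$ samples from $\mathcal N(0,\Sigma(v))$.

**Lemma C.3.** Let $m\ge1$ and $\alpha=q^{-27m}$, and suppose $R:=1/(\sqrt n\,g^2q^2)\ge2$. There is a distribution $\nu'$ on $Q\cup\{v^*\}$ with an atom of mass $\alpha$ at $v^*$ such that
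$$\mathrm{TV}(P_\nu,P_{\nu'})\le3R^{-m-1}.$$

*Proof.* **Matching moments.** Rescale $Q$ to $[-1,1]^q$. In these coordinates, every entry of $v^*$ is at most $q^{25}$ in absolute value. Let $\phi_\beta$, $|\beta|\le m$, be the products of Legendre polynomials, normalized to be orthonormal for $\nu$. Put
$$H(v)=\sum_{|\beta|\le m}\phi_\beta(v^*)\phi_\beta(v).$$
Then $\int fH\,d\nu=f(v^*)$ for every polynomial $f$ of total degree at most $m$.

The Legendre polynomial of degree $l$ is bounded by $1$ on $[-1,1]$, and by $(2|x|)^l$ outside it. Its squared normalizing factor is $2l+1\le3^l$. The sum defining $H$ has at most $(q+1)^m$ terms. So on $Q$,
$$|H|\le\big(6(q+1)q^{25}\big)^m\le q^{27m}.$$
Therefore
$$\nu'=\alpha\,\delta_{v^*}+(1-\alpha H)\,\nu$$
is a nonnegative measure, and
$$\int f\,d\nu'=\int f\,d\nu\quad\text{whenever }\deg f\le m.\tag{10}$$
In particular, $\nu'$ is a probability measure.

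**From moments to total variation.** Let $\psi$ be any measurable function of the $n$ samples with $|\psi|\le1$. Put $F(v)=\mathbb E_{\Sigma(v)}\psi$, and let $F_m$ be its Taylor polynomial of degree $m$ at $v^\circ$.

Fix $v\in Q\cup\{v^*\}$, so that $\|v-v^\circ\|\le q^2/4$. Let $\lambda_1,\dots,\lambda_q$ be the eigenvalues of
$$g^2\,\Sigma(v^\circ)^{-1/2}\operatorname{diag}(v-v^\circ)\,\Sigma(v^\circ)^{-1/2}.$$
Then $\|\lambda\|\le g^2q^2/2=1/(2R\sqrt n)$. Consider the covariance $\Sigma(v^\circ+\tau(v-v^\circ))$. After a linear change of coordinates that does not depend on $\tau$, its samples consist of independent normals with variances $1+\tau\lambda_i$, each variance occurring $n$ times.

Now let $\tau$ be complex with $|\tau|\le R$. Then $\zeta=1+\tau\lambda_i$ has real part at least $1/2$, and
$$\int_{\mathbb R}\Big|\frac{e^{-x^2/(2\zeta)}}{\sqrt{2\pi\zeta}}\Big|\,dx=\Big(1+\frac{(\operatorname{Im}\zeta)^2}{(\operatorname{Re}\zeta)^2}\Big)^{1/4}\le e^{|\tau\lambda_i|^2}.$$
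Hence $\tau\mapsto F(v^\circ+\tau(v-v^\circ))$ extends analytically to this disc, where it is bounded by $e^{nR^2\|\lambda\|^2}\le e^{1/4}$. Cauchy's estimates give
$$|F(v)-F_m(v)|\le e^{1/4}\sum_{l>m}R^{-l}\le3R^{-m-1}.$$
By (10), $|\int F\,d\nu-\int F\,d\nu'|\le6R^{-m-1}$. The supremum of the left side over $\psi$ is twice the total variation distance. ∎

### C.4 Proof of Theorem 3.2

**Parameters.** Put $m=\lceil8a/\delta\rceil$ and $\alpha=q^{-27m}$. Take $p=q^b$, where $b$ is a fixed integer so large that
$$p^{\delta/4}\ge q^{27m+100}.\tag{11}$$
Set
$$R=p^{\delta/8},\qquad g^4=\frac1{nq^4R^2},\qquad M=\min\{K',\lfloor\alpha B/2\rfloor\}.$$
Then $q\le p^\delta$ and $g\le q^{-25}$. Since $B\ge p^\delta$, we have $\alpha B\to\infty$ and
$$M\ge\tfrac\alpha4\min\{K',B\}.\tag{12}$$

**The simulated data.** Given a hypergraph, apply Lemma C.1. Generate $B+M$ independent tasks from $P_\nu$, and $K'-M$ tasks with identity covariance. Append $p-q$ independent standard normal variables to every task.

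This uses neither $\pi^*$ nor $v^*$. It takes polynomial time, because polynomially many bits of precision make both the sampling error and the effect of rounding $r$ negligible.

**A valid model with nearly the same law.** For the analysis only, replace $\nu$ by $\nu'$. By Lemma C.3, the law of the whole dataset changes in total variation by at most
$$3KR^{-m-1}\le3p^{-\delta/8}=o(1).\tag{13}$$
The number of tasks with $v=v^*$ is now binomial with mean at least $\alpha B\ge2M$. By Chebyshev's inequality, it is at least $M$ with probability $1-o(1)$.

On that event, let $E$ consist of $M$ such tasks and the $K'-M$ identity tasks. Give every task its DAG under $\pi^*$. By Lemma C.2, Conditions 3.1–3.4 hold, and $\Pi_0$ consists of the orders that agree with $\pi^*$ on the $q$ non-isolated variables. By Lemma C.2(b), (11) and (12), the left side of Condition 3.5 is at least
$$\frac M{K'}\cdot\frac{g^4q^{-8}}4\ \ge\ \frac{\alpha q^{-12}p^{-\delta/4}}{16\,n}\min\Big\{1,\frac B{K'}\Big\}\ \ge\ \frac{p^{-\delta}}n\min\Big\{1,\frac B{K'}\Big\}\ \ge\ \omega .$$
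The last step is (2). So the model belongs to $\mathcal M(p,K,K',\omega)$.

**Recovering the colouring.** Every pair of the $q$ non-isolated variables is adjacent. By (13), the assumed algorithm, run on the *simulated* data, orients any given pair according to $\pi^*$ with probability at least $0.51-o(1)$.

Keep $w$ and $v^\circ$ fixed. For each pair, repeat the simulation $O(\log q)$ times and take a majority vote. With probability $1-o(1)$ this recovers $\pi^*$. Read off the colouring as in Lemma C.1, and accept only if it is valid.

A colourable hypergraph is accepted with probability $1-o(1)$. A non-colourable one is never accepted. Hence $\mathsf{NP}=\mathsf{RP}$. ∎

## D Proof of Theorem 4.1: efficient recovery

The algorithm solves polynomially many least-squares problems. Since $N_{\rm poly}\le N_{\rm stat}$, Lemma B.1 applies. We work on the event of Lemma B.2.

**Screening.** Let $k\in E$, and let $S$ be any proper subset of the variables. The first variable $j$ of $\pi_0$ outside $S$ has all its parents in $S$. So $h_k(j\mid S)\le0$ and $\hat h_k(j\mid S)\le\varepsilon$. Every greedy choice therefore has $\hat h_k\le\varepsilon$, and $E\subseteq\mathcal K$.

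For any $k\in\mathcal K$, the entries of $h_k(\pi_k)$ are at most $2\varepsilon$ and sum to zero. Thus $\|h_k(\pi_k)\|\le\|h_k(\pi_k)\|_1\le4q\varepsilon$. By (4),
$$\|h_k(\pi_0)\|\le4\kappa^2q\varepsilon\le t-\varepsilon .$$

**Pooled accuracy.** Condition on the first halves. By (14) and a union bound over at most $q2^q$ pairs $(j,S)$, with probability at least $1-1/(3p)$,
$$\Big|\sum_{k\in\mathcal K}\big(\tilde\sigma_k^2(j\mid S)-\sigma_k^2(j\mid S)\big)\Big|\lesssim\sqrt K\varepsilon\quad\text{for all }j,S .$$

**Induction.** Suppose the current prefix $S$ contains all parents of its members, in every task. Let $j^*$ be the first variable of $\pi_0$ outside $S$. Then $h_k(j^*\mid S)=h_{k,j^*}(\pi_0)$ for all $k$, so $j^*$ qualifies in step 2.

Suppose the algorithm selects a variable $j$ with a parent outside $S$. List $S$ in the order $\pi_0$, then $j$, then the remaining variables in the order $\pi_0$. The resulting order $\pi$ is not in $\Pi_0$.

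Let $k\in E$. Every $i\ne j$ follows its parents in $\pi$, so $h_{k,i}(\pi)\le0$. Also $h_k(j\mid S)\ge0$, since the entries sum to zero. By (3), (5) and Condition 3.5,
$$K'\omega\lesssim\sum_{k\in E}h_k(j\mid S)^2 .$$
Because $j$ qualified, $|h_k(j\mid S)|\le2t$ for all $k\in\mathcal K$. This already gives $\omega\lesssim t^2$.

Next compare the pooled scores of $j$ and $j^*$. For $k\in E$, we have $\sigma_k^2(j^*\mid S)=\gamma_k$. For each of the at most $B$ other retained tasks, both residual variances are within $O(t)$ of $\gamma_k$. Since $j$ was selected,
$$\sum_{k\in E}h_k(j\mid S)\lesssim\sum_{k\in E}\big(\sigma_k^2(j\mid S)-\gamma_k\big)\lesssim Bt+\sqrt K\varepsilon .$$
Multiplying by $2t$ gives $K'\omega\lesssim t^2(B+\sqrt K)$. Combining the two bounds,
$$\omega\lesssim t^2\min\Big\{1,\frac{B+\sqrt K}{K'}\Big\}\lesssim\frac{q^2L}{N_{\rm poly}}.$$
This contradicts the hypothesis when $C$ is large. So every selected variable has all its parents in the current prefix, and the output lies in $\Pi_0$. ∎

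## E Useful results in existing works

**Lemma E.1 (Laurent–Massart [19]).** Let $Z_i$ be independent standard normals, $u_i\ge0$, and $Y=\sum_iu_i(Z_i^2-1)$. For $x>0$,
$$\Pr\big[Y\ge2\|u\|\sqrt x+2\|u\|_\infty x\big]\le e^{-x},\qquad \Pr\big[Y\le-2\|u\|\sqrt x\big]\le e^{-x}.$$

Treating positive and negative coefficients separately gives the following consequence. If $\xi_i\sim\chi^2_{f_i}/f_i$ are independent with $f_i\ge n/4$, then for real $u_i$ and $0<x\le n$,
$$\Pr\Big[\Big|\sum_iu_i(\xi_i-1)\Big|>C\|u\|\sqrt{x/n}\Big]\le4e^{-x}.\tag{14}$$

**Lemma E.2 (Bartlett decomposition).** Let the rows of $\mathbf X$ be $n_0\ge q$ independent samples from a nondegenerate centered Gaussian on $\mathbb R^q$. Fix an order $\pi$, and let $\mathrm{RSS}_j$ be the residual sum of squares of variable $j$ on its predecessors. The ratios $\mathrm{RSS}_j/\sigma_j^2(\pi)$ are independent chi-squared variables with $n_0-|S_j(\pi)|$ degrees of freedom. Moreover, $\prod_j\mathrm{RSS}_j=\det(\mathbf X^\top\mathbf X)$.
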